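# The Cost of Differencing in Wavelet Spectral Estimation of Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary wavelet spectrum of a trending series can be estimated by differencing the data and then correcting the wavelet periodogram. Differencing is thought to discard coarse-scale information. We ask when it actually increases the order of the estimator's variance. For the Daubechies wavelet with $N$ vanishing moments, we show that one, two or three differences cost only a constant factor, uniformly over scales, exactly when $N\ge2$, $N\ge5$ or $N\ge9$ respectively. In the other cases the cost grows exponentially with the scale index. The sequence $2,5,9$ reflects the smoothness of the wavelet, but it does not continue linearly. A second obstruction, caused by overlap between adjacent scales, means that $n$ differences require asymptotically $0.61\,n^2$ vanishing moments. The results cover seasonal differencing and give error bounds that improve towards coarse scales.

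*Keywords:* Daubechies wavelets, locally stationary time series, over-differencing, Toeplitz operator, wavelet spectrum.

## 1 Introduction

Many time series have both a drifting mean and a changing dependence structure. McGonigle, Killick and Nunes (2022) model such a series as a smooth trend plus a locally stationary wavelet (LSW) process in the sense of Nason, von Sachs and Kroisandt (2000). They remove the trend by differencing, and recover the spectrum of the *original* series by inverting a modified correction matrix.

This matrix is increasingly ill-conditioned as scales are added. For first differences with the Haar and Shannon wavelets, those authors obtain a mean squared error of order $2^jT^{-2/3}\log^2T$ at scale $j$, and interpret the factor $2^j$ as lost information. Their software documentation advises against second differences on the same grounds (McGonigle et al., 2024). However, differencing shrinks the noise in the coarse-scale periodogram as well as its mean, so ill-conditioning need not imply a larger variance. This suggests a question that appears not to have been asked: *how many differences can a given wavelet absorb at no cost?*

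The closest work lies in two directions. Without differencing, bounded invertibility of the correction operator is treated by Nason et al. (2000) and Cardinali and Nason (2017), and averages of the corrected periodogram by Van Bellegem and von Sachs (2008). In long-memory estimation, over-differencing is known to cause spectral leakage (Hurvich and Ray, 1995), which wavelets control if their Fourier transform decays fast enough (Moulines et al., 2007; Faÿ et al., 2009). The long-memory estimators involve no correction across scales. We find that leakage settles the question for up to three differences. For large orders the correction step fails much earlier: Fourier decay would allow about $0.21N$ differences, whereas only about $1.28\sqrt N$ are free.

Our approach is to rescale the correction matrix by the standard deviations of the periodogram. This yields a non-symmetric, asymptotically Toeplitz matrix, whose symbol determines whether the correction amplifies noise. Toeplitz symbols were used for the symmetric scaling by Nason et al. (2000) and McGonigle et al. (2022). We control the symbol with transfer operators of the kind used to study wavelet regularity (Cohen and Conze, 1992; Eirola, 1992; Villemoes, 1992), an Eneström–Kakeya argument, and the Gaussian profile of long Daubechies filters (Shen and Strang, 1998).

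Section 2 sets out the model and the estimator. Section 3 gives the main results, Section 4 applies them to series with trend, and Section 5 concludes. Proofs are in the appendix.

## 2 Wavelets and Model Formulation

Scales are indexed by $j\ge1$, from fine to coarse. For $2\pi$-periodic $h$, write $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^\pi h$ and $\|h\|^2=\langle h^2\rangle$. Put $s=\sin^2(\omega/2)$ and $y=\cos^2(\omega/2)$.

Let $a$ be the squared low-pass gain of a Daubechies wavelet with $N$ vanishing moments, and let $\bar a=1-a=a(\cdot+\pi)$. By Daubechies (1992, Chapter 6), for $\omega\in[0,\pi]$,
$$
\bar a(\omega)=\frac{\int_0^\omega\sin^{2N-1}}{\int_0^\pi\sin^{2N-1}}=s^NP_N(y),\qquad P_N(y)=\sum_{k<N}\binom{N-1+k}{k}y^k. \tag{2.1}
$$
The extremal phase and least asymmetric families share the same $a$, and $N=1$ is the Haar wavelet. Define
$$
u_j(\omega)=\prod_{i=0}^{j-1}a(2^i\omega),\qquad b_j=u_{j-1}-u_j .
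$$
The discrete wavelet $\psi_j$ has squared gain $\hat\Psi_j=2^jb_j$, the Fourier transform of the autocorrelation wavelet $\Psi_j$. We have $\langle\hat\Psi_j\rangle=1$, and $\sum_jb_j=1$ almost everywhere.

### 2.1 Model Definition

A Gaussian trend-LSW process has the form
$$
X_t=\mu(t/T)+\sum_{j\ge1}\sum_{k\in\mathbb Z}w_{j,k}\psi_{j,k-t}\,\xi_{j,k},\qquad 0\le t<T, \tag{2.2}
$$
with independent standard normal $\xi_{j,k}$. The squared amplitudes $w_{j,k}^2$ approximate the evolutionary wavelet spectrum $S_j(k/T)$. The local autocovariance is $c(z,\tau)=\sum_jS_j(z)\Psi_j(\tau)$. Unit white noise has $S_j=2^{-j}$.

### 2.2 Background to the Differenced Estimator

Let $B$ be the backshift operator. A *filter of order $n$* is $\delta(B)=(1-B)^n\delta_0(B)$, where $\delta_0$ is a real polynomial with $\delta_0(1)\ne0$. Thus $1-B^{12}$ has order one and $(1-B)(1-B^{12})$ has order two. With $G(\omega)=|\delta(e^{-i\omega})|^2$, set
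$$
\tilde I_{l,k}=\Big(\sum_t\{\delta(B)X\}_t\,\psi_{l,k-t}\Big)^2,\qquad D_{jl}=\langle G\hat\Psi_j\hat\Psi_l\rangle,\qquad L_{j,k}=\sum_{l=1}^J(D_J^{-1})_{jl}\tilde I_{l,k}.
$$
Here $D_J=(D_{jl})_{j,l\le J}$, which is positive definite because the $\hat\Psi_j$ have distinct degrees. The estimate $\hat S_j(z)$ is the mean of $L_{j,k}$ over $W$ consecutive locations centred at $\lfloor zT\rfloor$. This is the running-mean estimator of McGonigle et al. (2022). The choice $\delta=1$ gives the undifferenced estimator.

## 3 The Cost of Differencing

### 3.1 Measuring the Loss

When $X$ is unit Gaussian white noise, define
$$
V_{j,J}=\sum_k\operatorname{Cov}(L_{j,0},L_{j,k})=\lim_{W\to\infty}W\operatorname{Var}(\hat S_j).
$$
Throughout, $c$ and $C$ are positive constants that do not depend on $j$, $J$, $W$ or $T$.

**Proposition 3.1.**

(a) Every filter has $V_{j,J}\ge2^{1-j}$. Without differencing, $V_{j,J}\le C2^{-j}$.

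(b) If $\mu=0$ and $\gamma2^{-j}\le w_{j,k}^2\le\Gamma2^{-j}$ for all $j,k$, then $\operatorname{Var}(\hat S_j)$ lies between $\gamma^2$ and $\Gamma^2$ times its white noise value.

Part (a) identifies $2^{-j}$ as the benchmark. Part (b) shows that the white noise calculation governs a whole class of nonstationary series.

**Definition 3.2.** A filter is *lossless* for a wavelet if $V_{j,J}\le C2^{-j}$ for all $j\le J$. It is *lossy* if there is $\rho>1$ such that $V_{j,J}\ge c\rho^j2^{-j}$ for all $j\le J$.

### 3.2 Intuition Behind the Two Obstructions

Differencing boosts high frequencies relative to the passband of a coarse wavelet, so its side lobes matter more. The dominant side lobe lies at frequency $2\pi/3$. Its size is governed by
$$
\alpha=\alpha_N=a(2\pi/3)=\mathbb P\{\mathrm{Bin}(2N-1,1/4)\ge N\},\qquad \Lambda=4^n\alpha_N .
$$
When $\Lambda>1$, this side lobe outgrows the passband.

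Differencing also tilts the passband towards its upper edge, where it overlaps the next finer scale. If the tilt is strong, the periodogram at scale $j$ mostly measures scale $j-1$. The correction must then subtract it out recursively, and errors grow at each step. The benchmark standard deviation of $2^j\hat S_j$ grows by $\sqrt2$ per scale, so amplification below $\sqrt2$ is harmless.

### 3.3 First, Second and Third Differences

The first obstruction is quantified as follows.

**Proposition 3.3.** Let $\Lambda_*=\Lambda$ for $N\ge2$, and $\Lambda_*=4^n2^{-3/2}$ for $N=1$. If $\Lambda_*>1$, every filter of order $n$ is lossy. If also $4^n\alpha^2<1/2$, one may take $\rho=\Lambda_*^2$.

For the orders and wavelets in common use, there is no other obstruction.

**Theorem 3.4.** Let $n\ge1$, and suppose that $n\le3$ or $N\le12$. A filter of order $n$ is lossless if $4^n\alpha_N<1$, and lossy otherwise. In particular, orders $1$, $2$ and $3$ are lossless exactly when $N\ge2$, $N\ge5$ and $N\ge9$ respectively.

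| Vanishing moments $N$ | 1 | 2–4 | 5–8 | 9–12 |
|---|---|---|---|---|
| Largest lossless order | 0 | 1 | 2 | 3 |

Haar is therefore the only Daubechies wavelet for which a first or seasonal difference loses an order of magnitude. Its variance is inflated by a factor of at least $c2^j$. For second differences, Proposition 3.3 gives $\rho=6.25,\ 2.74,\ 1.27$ when $N=2,3,4$. The default wavelet of McGonigle et al. (2024) has $N=4$, one vanishing moment short of the threshold.

### 3.4 $n$-th Order Differencing

Since $\alpha_N$ is roughly $(3/4)^N$, the condition $\Lambda<1$ permits about $0.21N$ differences. For long filters the second obstruction appears much sooner. Let $\mathcal N$ be standard normal, and define $x_*=1.28\ldots$ by
$$
\mathbb P(|\mathcal N|>2x_*/\pi)=\sqrt2-1 .
$$

**Theorem 3.5.** For each $\epsilon>0$ and all sufficiently large $N$, every filter of order $1\le n\le(x_*-\epsilon)\sqrt N$ is lossless, and every filter of order $n\ge(x_*+\epsilon)\sqrt N$ is lossy.

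Combined with Proposition 3.3, this shows that the least $N$ for which $n$ differences are lossless is asymptotic to $n^2/x_*^2\approx0.61\,n^2$.

## 4 Spectral Estimation in the Presence of Trend

We now return to Model (2.2). Fix $z\in(0,1)$, and assume that $\mu^{(n-1)}$ is Lipschitz and that, for all $i,k$,
$$
w_{i,k}^2\le\Gamma2^{-i},\qquad |w_{i,k}^2-S_i(z)|\le\Gamma2^{-i}\,\frac{|k-zT|+1}{T}. \tag{4.1}
$$
Take $J=\lfloor\frac23\log_2T\rfloor$ and $W=\lceil C_02^J\rceil$ for a fixed $C_0>0$. Let $\hat c(z,\tau)=\sum_{j\le J}\hat S_j(z)\Psi_j(\tau)$.

**Theorem 4.1.** In the lossless cases of Theorems 3.4 and 3.5, for large $T$ and all $j\le J$,
$$
\mathbb E\{\hat S_j(z)-S_j(z)\}^2\le C2^{-j}T^{-2/3},\qquad \sup_\tau\mathbb E\{\hat c(z,\tau)-c(z,\tau)\}^2\le CT^{-2/3}.
$$
For a lossy filter and $C_0\ge8N$, the first error is at least $c\rho^j2^{-j}T^{-2/3}$ when $X$ is white noise.

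The first bound is smaller than that of McGonigle et al. (2022) by a factor $4^j\log^2T$. The settings differ, since their result concerns wavelet thresholding and does not assume (4.1). The proportion $2/3$ of scales used here is close to the value $0.7$ that they chose by simulation.

## 5 Concluding Remarks

Whether differencing harms wavelet spectral estimation depends on the wavelet. In the cases treated here, it depends on the filter only through its order. A longer wavelet removes the loss, but the length required eventually grows quadratically in that order.

The results concern orders of magnitude, and the constant in a lossless case need not be close to one. We have not determined the exact thresholds for fixed $n\ge4$, or the first order at which overlap replaces leakage as the binding constraint.

## Appendix A: Proofs of Results

Rescaling $\delta$ does not change $L_{j,k}$, so we assume $G(\omega)\sim\omega^{2n}$ at zero. Then $G\le C\omega^{2n}$ on $[-\pi,\pi]$. Put
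$$
q=2^{2n+1},\qquad M_{jl}=\langle Gb_jb_l\rangle,\qquad \Phi(\xi)=\prod_{i\ge1}a(2^{-i}\xi),\qquad \beta(\xi)=\Phi(\xi/2)-\Phi(\xi).
$$
Here $\Phi$ is the squared Fourier modulus of the orthonormal scaling function, so $\sum_k\Phi(\omega+2\pi k)=1$. On $[-\pi,\pi]$ it is bounded away from zero, and $u_j=\Phi(2^j\cdot)/\Phi$ and $b_j=\beta(2^j\cdot)/\Phi$. Also $\beta\ge0$, and $\beta(\xi)=O(\xi^2)$ at zero.

### A.1 Two Preliminary Lemmas

**Lemma A.1.**

(i) $4(a\bar a)(\omega/2)\le s^N(1-t_Ny)$, where $t_N=1-2\binom{2N}{N}4^{-N}$. In particular, $\min(a,\bar a)(\theta)\le\frac12\sin^{2N}\theta$.

(ii) Define $p$ by $1/p=\int_0^1\{t(4-t)/3\}^{N-1}dt$. Then $(2N+1)/3\le p\le N$ and $p/N\to2/3$. Moreover $a\le\alpha(4y)^p$ everywhere, and $a\le2^{-p-1}(4y)^p$ for $y\ge1/2$.

(iii) $\Phi(\xi)\le C(1+|\xi|)^{\log_2\alpha}$, and $\int_{2^{m-1}\pi}^{2^m\pi}\Phi^2\le C(\alpha^2+4^{-p-1})^m$.

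*Proof.* (i) Let $\Theta(s)$ be the Taylor polynomial of $(1-s)^{-1/2}$ of degree $N-1$. Differentiating (2.1) verifies that $2a(\theta)-1=\cos\theta\,\Theta(\sin^2\theta)$. Hence $4(a\bar a)(\omega/2)=1-y\Theta(s)^2$. Now use $\Theta(s)^2\ge1+s+\dots+s^{N-1}+t_Ns^N$.

(ii) As a function of $y$, $a$ is the $\mathrm{Beta}(N,N)$ distribution function. The logarithm of a beta variable with these parameters has a log-concave density, so $\log a$ is concave in $\log y$. Its slope at $y=1/4$ is $p$. Thus $a/(4y)^p$ peaks at $y=1/4$ and decreases thereafter. The bounds on $p$ follow from $1\le(4-t)/3\le t^{-1/3}$, and its limit from Laplace's method.

(iii) Since $4y(\theta)=s(2\theta)/s(\theta)$, part (ii) telescopes to $u_m(\theta)\le\alpha^ms(\theta)^{-p}$. Use $\Phi(2^m\theta)\le u_m(\theta)$ with $\theta\in[\pi/2,\pi]$ to get the first bound.

For the second, define $\mathcal Uh(2\theta)=a(\theta)^2h(\theta)+\bar a(\theta)^2h(\theta+\pi)$. One of $y(\theta)$ and $y(\theta+\pi)$ is at least $1/2$, so (ii) gives $\mathcal U(s^{2p})\le(\alpha^2+4^{-p-1})s^{2p}$. The integral is at most $C2^m\langle u_m^2s^{2p}\rangle=C\langle\mathcal U^ms^{2p}\rangle$. ∎

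**Lemma A.2.** For any filter, including $\delta=1$, and any finite sum $f=\sum_lx_lb_l$,
$$
|x_j|\le C\|Gf\|\sum_{k=0}^{j-1}\|Gu_k\|^{-1}.
$$

*Proof.* With $x_0=0$, we have $f=\sum_{k\ge0}(x_{k+1}-x_k)u_k$. Let $f_k$ be the Fourier coefficient sequence of $Gu_k$, whose degree is $d_k=\deg G+(2N-1)(2^k-1)$. It suffices to find, for each $k$, a sequence $g\neq0$ orthogonal to every $f_l$ with $l\ne k$ and satisfying $|(g,f_k)|\ge c\|g\|\|f_k\|$.

Let $g_0$ be the restriction of $f_k$ to $(d_k-2^{k-1},d_k]$. We first show that $\|g_0\|\ge c\|f_k\|$. Since $g_0\neq0$, only large $k$ matter. Fix $t$ with $2^t\ge16N$, and write $Gu_k=Gu_{k-t}\cdot u_t(2^{k-t}\cdot)$. For large $k$, the sequence $f_{k-t}$ has length at most $2^{k-1}$. Long division from the top coefficient therefore recovers it from $g_0$, using only the first $2^{t-1}$ terms of a fixed power series. Hence $\|f_k\|\le\|f_{k-t}\|\le C\|g_0\|$.

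Let $\mathsf S$ be the right shift by $2^k$, and put $Q(z)=\sum_i(g_0,\mathsf S^if_k)z^i$. This is a polynomial of bounded degree. Its coefficients are at most $\|f_k\|^2$ in modulus, and $Q(0)=\|g_0\|^2$. Regard $a$ as a symmetric Laurent polynomial $\sum a_iz^i$, and set
$$
h(z)=z^{2N-1}a(-z)Q(-z),\qquad g=h(\mathsf S)g_0 .
$$
Then $(g,\mathsf S^if_k)$ is the coefficient of $z^i$ in $hQ$.

For $l<k$, the supports of $g$ and $f_l$ are disjoint. For $l>k$, $f_l$ is a combination of the sequences $\mathsf S^{2m}a(\mathsf S)f_k$. Each is orthogonal to $g$, because $ahQ=z^{2N-1}a(z)a(-z)Q(z)Q(-z)$ contains only odd powers. Finally, $|(g,f_k)|=|a_{2N-1}|\|g_0\|^4$ and $\|g\|\le C\|f_k\|^3$. ∎

### A.2 Proof of Proposition 3.1

For white noise, the Gaussian fourth moment formula and Parseval's identity give
$$
\sum_k\operatorname{Cov}(\tilde I_{l,0},\tilde I_{m,k})=2\langle G^2\hat\Psi_l\hat\Psi_m\rangle, \tag{A.1}
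$$
and every term of the sum is non-negative. Let $x$ be the $j$-th column of $M_J^{-1}$, and let $f=\sum_lx_lb_l$. Then
$$
V_{j,J}=2\cdot4^{-j}\|Gf\|^2,\qquad x_j\ge1/M_{jj}. \tag{A.2}
$$
Since $\langle Gfb_j\rangle=1$ and $\|b_j\|^2\le\langle b_j\rangle=2^{-j}$, the lower bound in (a) follows.

A trigonometric polynomial of degree $d$ satisfies
$$
\sup|h|\le(2d+1)^{1/2}\|h\|. \tag{A.3}
$$
As $u_k(0)=1$, this gives $\|u_k\|\ge c2^{-k/2}$. If $G=1$, Lemma A.2 then yields $\|f\|^2=x_j\le C2^{j/2}\|f\|$, which completes (a).

For (b), $\sum_jb_j=1$ shows that the covariance operator $\Sigma$ of $X$ satisfies $\gamma I\le\Sigma\le\Gamma I$. A Gaussian quadratic form with symmetric matrix $Q$ has variance $2\operatorname{tr}(Q\Sigma Q\Sigma)$, which is monotone in $\Sigma$. ∎

### A.3 Proof of Proposition 3.3

We first show that
$$
\|Gu_k\|\ge c\,2^{-k/2}4^{-nk}\Lambda_*^k. \tag{A.4}
$$
For $N\ge2$, fix $\omega_0=2^{-i}\cdot2\pi/3$ with $G(\omega_0)\ne0$. Then $u_k(\omega_0)=u_i(\omega_0)\alpha^{k-i}$ for $k\ge i$, and (A.3) applies. For $N=1$, use $u_k\ge4^{-k}\sin^2(2^{k-1}\omega)$.

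If $4^n\alpha^2<1/2$, then $\int\xi^{2n}\beta^2<\infty$ by Lemma A.1(iii), so $M_{jj}\le Cq^{-j}$. Lemma A.2, (A.2) and (A.4) give $\|Gf\|\ge c2^{j/2}\Lambda_*^j$, as required.

In general, put $u=u_{j-1}$. Lemma A.1(iii) gives $u\le C(1+2^j|\omega|)^{-2}$ on $[-\pi,\pi]$. Splitting at $|\omega|=h2^{-j}$ and applying Cauchy–Schwarz to the outer part,
$$
M_{jj}\le\langle Gu^2\rangle\le Ch^{2n}q^{-j}+C2^{-j/2}h^{-3/2}\|Gu\|\le C2^{-j/2}\|Gu\|\,(h^{2n}\Lambda_*^{-j}+h^{-3/2}).
$$
The norms $\|Gu_k\|$ decrease, so Lemma A.2 gives $\|Gf\|\ge c\|Gu\|/(jM_{jj})$. Taking $h=\Lambda_*^{j/(4n)}$ shows that $2^{-j/2}\|Gf\|$ grows exponentially. ∎

### A.4 Criteria in Terms of the Limiting Matrix

For $m\in\mathbb Z$, define
$$
\sigma_m=\frac1{2\pi}\int\xi^{2n}\beta(\xi)\beta(2^{-m}\xi)\,d\xi,\qquad e_m=2^{-m/2}\sigma_m .
$$
These are finite wherever we use them. A change of variable gives $\sigma_{-m}=q^{-m}\sigma_m$ and $e_{-m}=4^{-nm}e_m$. Substituting $\xi=2^j\omega$ and using dominated convergence,
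$$
0\le q^jM_{j,j-m}\le C\sigma_m,\qquad q^jM_{j,j-m}\to\sigma_m\quad(j\to\infty). \tag{A.5}
$$
Put $g_j=q^j2^{-j/2}Gb_j$ and $E_{jl}=\langle g_j2^{l/2}b_l\rangle$, so that
$$
(D_J^{-1})_{jl}=2^{-j/2}(E_J^{-1})_{jl}\,2^{(2n-1/2)l},\qquad V_{j,J}=2^{1-j}\Big\|\sum_l(E_J^{-1})_{jl}\,g_l\Big\|^2. \tag{A.6}
$$

**Lemma A.3.** Suppose that
$$
\Lambda^2+4^{2n-p-1}<1, \tag{R}
$$
and that $e(\zeta)=\sum_me_m\zeta^m$ avoids $(-\infty,0]$ on $|\zeta|=1$. Then $E$ is bounded on $\ell^2$, $\sup_J\|E_J^{-1}\|<\infty$, and $\|\sum v_lg_l\|\le C\|v\|_{\ell^2}$. Consequently the filter is lossless.

*Proof.* By (R) and Lemma A.1(iii), there is $\epsilon>0$ such that $|\xi|^{\pm\epsilon}h\in L^2(\mathbb R)$ for both $h=\beta$ and $h=\xi^{2n}\beta$. For any two such functions, Cauchy–Schwarz gives
$$
2^{-m/2}\int h_1(\xi)h_2(2^{-m}\xi)\,d\xi\le C2^{-\epsilon|m|}.
$$
Hence $(e_m)$ is summable, and the Gram matrices of $(g_l)$ and $(2^{l/2}b_l)$ are bounded. By (A.5), $E$ differs from the Toeplitz operator $(e_{j-l})$ by a norm-convergent sum of weighted shifts whose weights tend to zero. The difference is therefore compact.

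Suppose $Ev=0$, and put $f=\sum2^{l/2}v_lb_l\in L^2$. Then $\langle Gfb_j\rangle=0$ for every $j$, so $\langle Gf^2\rangle=0$ and $f=0$. Applying Lemma A.2 to the partial sums gives $v=0$.

We now use the finite section theorem (Böttcher and Silbermann, 1999, Chapter 2). It concerns an injective operator on $\ell^2$ which is a compact perturbation of a Toeplitz operator with continuous, non-vanishing symbol of winding number zero. The large leading sections of such an operator have uniformly bounded inverses. This applies to $E$, and every $E_J$ is invertible. Conclude by (A.6). ∎

**Lemma A.4.** The filter is lossy if there are $\sqrt2<r<r'$ with
$$
\sigma_1>\sum_{m\ne1}r^{1-m}\sigma_m,\qquad \sigma_0>\sum_{m\ne0}(r')^{-m}\sigma_m .
$$

*Proof.* Take $x$ as in (A.2). Put $v_l=q^{-l}x_l$ for $1\le l\le J$, and $v_l=0$ otherwise. Then $v_j\ge c$ by (A.2) and (A.5). For $i\le J$ with $i\ne j$,
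$$
\sum_m\big(q^{i+m}M_{i+m,i}\big)v_{i+m}=0 .
$$
By (A.5), the bracketed coefficients satisfy both assumed inequalities once $i\ge i_0$, where $i_0$ is independent of $j$ and $J$. Hence $r^l|v_l|$ can be maximal only at $l\le i_0$ or $l=j+1$. Likewise, $(r')^l|v_l|$ can be maximal only at $l\le i_0$ or $l=j$.

The two latter alternatives cannot both occur, since they would give $r'|v_{j+1}|\le v_j\le r|v_{j+1}|$. So $|v_l|\ge cr^j$ for some $l\le i_0$. Lemma A.2 gives $\|Gf\|\ge cr^j$, and we may take $\rho=r^2/2$. ∎

To apply these criteria, define
$$
\eta_0=\frac1{2\pi}\int\xi^{2n}\Phi^2,\qquad \eta_m=\frac1{2\pi}\int\xi^{2n}\Phi(\xi)\beta(2^{1-m}\xi)\,d\xi\quad(m\ge1).
$$
Expanding $\beta=\Phi(\cdot/2)-\Phi$ gives
$$
\sigma_0=(q-1)\eta_0-2\eta_1,\qquad \sigma_m=q\eta_m-\eta_{m+1}\quad(m\ge1). \tag{A.7}
$$

### A.5 Proof of Theorem 3.4

We use the identity
$$
(1-y)P_{N+1}(y)=P_N(y)+\tbinom{2N-1}{N}y^N(1-2y). \tag{A.8}
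$$
At $y=3/4$ it gives $\alpha_N-\alpha_{N+1}=\frac14\binom{2N}{N}(3/16)^N$. Thus
$$
\alpha_1=\tfrac14,\quad \alpha_2=\tfrac5{32},\quad \alpha_4=\tfrac{289}{4096},\quad \alpha_5<0.049,\quad \alpha_8>0.0172,\quad \alpha_9<0.0124,\quad \alpha_{12}>0.0046 .
$$
Proposition 3.3 now covers all the lossy cases. It remains to treat $n=1,2,3$ with $N\ge2,5,9$ respectively.

Condition (R) holds in these cases. For $n=1$, we have $\Lambda\le5/8$ and $p\ge5/3$. For $n=2,3$, we have $\Lambda<0.8$ and $p>2n-0.1$. The last bound follows from Lemma A.1(ii), except when $N=5$, where direct integration gives $p=3.97\ldots$

**Step 1: reduction to two inequalities.** Define
$$
R(\omega)=\sum_k(\omega+2\pi k)^{2n}\Phi(\omega+2\pi k)^2,\qquad \mathcal Th(2\theta)=4^n\{a(\theta)h(\theta)+\bar a(\theta)h(\theta+\pi)\},
$$
and put $H=\mathcal T(\bar aR)$, so that
$$
H(2\theta)=4^n(a\bar a)(\theta)\{R(\theta)+R(\theta+\pi)\}.
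$$
Rescaling and periodising give $\eta_0=\langle R\rangle$ and $\eta_m=q^m\langle u_m\bar aR\rangle=\langle\mathcal T^{m-1}H\rangle$. Since $\langle\mathcal Th\rangle=q\langle ah\rangle$, (A.7) becomes $\sigma_m=q\langle\bar a\,\mathcal T^{m-1}H\rangle$ for $m\ge1$.

Set $\kappa=1.33$ for $n=1$, and $\kappa=1.4$ for $n=2,3$. We will verify the following.

* **(C1)** There is a function $Z$ with $H\le\bar aZ(y)$ and $Z(y)+Z(1-y)\le\kappa\{R(\omega)+R(\omega+\pi)\}$.
* **(C2)** The ratio $\langle H\rangle/\langle R\rangle$ is at most $0.77$, $1.19$, $1.35$ for $n=1,2,3$ respectively.

Condition (C1) implies $\mathcal TH\le\kappa H$, and so $\sigma_{m+1}\le\kappa\sigma_m$ for $m\ge1$. As $\kappa(1+16^{-n})<\sqrt2$, we obtain $e_{m-1}\ge e_m+e_{-m}$ for $m\ge2$. Condition (C2) gives $\eta_1/\eta_0<(q-1)/\{2+(q+2)/\sqrt2\}$. By (A.7), this implies $e_0>e_1+e_{-1}$.

Therefore, for $\zeta=e^{i\vartheta}\ne1$,
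$$
\operatorname{Re}\{(1-\zeta)e(\zeta)\}=\sum_{m\ge1}(e_{m-1}-e_m-e_{-m}+e_{-m-1})(1-\cos m\vartheta)>0 .
$$
Since $\operatorname{Re}(1-\zeta)>0$ and $e(1)>0$, the symbol avoids $(-\infty,0]$, and Lemma A.3 applies.

**Step 2: bounds on $R$.** Cauchy–Schwarz and $\sum_k\Phi(\omega+2\pi k)=1$ give
$$
R\ge R_*:=\Big\{\sum_k(\omega+2\pi k)^{-2n}\Big\}^{-1}.
$$
For $n=1,2,3$, respectively,
$$
R_*=4s,\qquad R_*=\frac{48s^2}{Q_2(y)},\qquad R_*=\frac{480s^3}{Q_3(y)},
$$
where $Q_2=1+2y$ and $Q_3=1+5.5y+y^2$. We also set $Q_1=1$.

For an upper bound, let $F\ge0$ be continuous and periodic, with $F\sim\omega^{2n}$ at zero. With $\mathcal U$ as in Lemma A.1,
$$
(4^n\mathcal U)^kF(\omega)=\sum_\xi4^{nk}F(2^{-k}\xi)\,\frac{\Phi(\xi)^2}{\Phi(2^{-k}\xi)^2},
$$
where the sum is over $\xi\in(\omega+2\pi\mathbb Z)\cap(-2^k\pi,2^k\pi]$. This tends to $R(\omega)$ by dominated convergence. Hence $4^n\mathcal UF\le F$ implies $R\le F$, and $4^n\mathcal UF=F$ implies $R=F$.

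**Step 3: the cases $n=1$, $N=2,3$.** For $N=2$, substitution shows that $(20-21\cos\omega+\cos^3\omega)/9$ is fixed by $4\mathcal U$, so it equals $R$. Then $R(\omega)+R(\omega+\pi)=40/9$ and $H=\frac{40}9s^2(1-y/4)$. The convex function $Z=\frac{40}9(1-y/4)/(1+2y)$ satisfies (C1) with constant $5/4$. Also $\langle H\rangle/\langle R\rangle=23/32$.

For $N=3$, take $F=4s+\frac85s^2$. Then
$$
4\mathcal UF=4s+\frac{s^2}{80}(112+56s-65s^2-48s^3+9s^4)\le F .
$$
Lemma A.1(i) gives $H\le s^3(1-3y/8)(4.8+0.8y)\le4.8s^3$. Take $Z=4.8/P_3(y)\le4.8(1-0.9y)$. Since $R\ge4s$, (C1) holds with constant $1.32$, and $\langle H\rangle/\langle R\rangle\le3/4$.

**Step 4: a majorant for the other cases.** For $n=1,2,3$, respectively, let
$$
(N_0,t_0,\nu)=(4,\,0,\,\pi^2/8),\qquad(5,\,1/2,\,1.1),\qquad(9,\,5/8,\,4/3).
$$
Now $N\ge N_0$, so $t_N\ge t_0$ and $P_N\ge P_{N_0}$. For $\omega\in[0,\pi]$, put
$$
\Omega_n(y)=\frac{\omega^{2n}+(2\pi-\omega)^{2n}}{2\pi^{2n}},\qquad Z(y)=\frac{\pi^{2n}(1-t_0y)\Omega_n(y)}{2P_{N_0}(y)},\qquad H_*=s^NP_{N_0}(y)Z(y)\le\bar aZ .
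$$
Since $1-\omega/\pi=\frac2\pi\arcsin\sqrt y$, the function $\Omega_n$ is a power series in $y$ with non-negative coefficients. We claim that
$$
Z\le\nu R_*\quad\text{for }y\le1/2. \tag{A.9}
$$
By (A.8), $s^nP_{N_0}\ge P_{N_0-n}$ on this range. Hence
$$
Z/R_*\le\lambda_n(1-t_0y)\Omega_nQ_n/P_{N_0-n},\qquad (\lambda_1,\lambda_2,\lambda_3)=(\pi^2/8,\ \pi^4/96,\ \pi^6/960).
$$
Bounding the convex function $(\Omega_n-1)/y$ by a chord gives, on $[0,1/2]$,
$$
\Omega_2\le1+2.5y+1.25y^2,\qquad \Omega_3\le1+6.08y+6.66y^2 .
$$

* For $n=1$, use $\Omega_1\le1+y\le P_3$.
* For $n=2$, we have $(1-y/2)\Omega_2\le1+2y$ and $16P_3-15(1+2y)^2=(1-6y)^2$. Also $16\lambda_2/15<1.1$.
* For $n=3$, we have $1.33\lambda_3<4/3$, and expansion gives
$$
1.33P_6-(1-5y/8)\Omega_3Q_3\ge0.33-3y-6y^2+57y^3+186y^4\ge0.28-3.9y+14y^2>0 .
$$
The second inequality uses $y(y-1/8)^2\ge0$ and $(y^2-1/64)^2\ge0$.

This proves (A.9).

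On $(0,\pi/2]$, the ratio $H_*/R_*=\lambda_ns^{N-n}(1-t_0y)\Omega_nQ_n$ increases with $\omega$. Indeed, $N-n\ge3$, and $sQ_n$ and $s^2\Omega_n$ both increase there. The logarithmic derivative of $s^2\Omega_n$ is at least $2\cot(\omega/2)-2n/(2\pi-\omega)>0$. Together with (A.9), this shows that $H_*\le\nu R_*$ on all of $[0,\pi]$.

**Step 5: the bound $H\le H_*$.** Let $\tau=\omega^{2n}/\{\omega^{2n}+(2\pi-\omega)^{2n}\}$, and evaluate $a$ and $\bar a$ at $\omega/2$. Both $\tau$ and $\bar a$ are at most $1/2$. By Lemma A.1(i) and Step 4,
$$
a\bar a\,\omega^{2n}/\tau\le H_*\le\tfrac43R_*\le\tfrac43\omega^{2n}(1-\tau).
$$
It follows that $\bar a\le2\tau$. This is trivial if $\tau\ge1/4$, and otherwise $a\bar a\le\frac43\tau(1-\tau)\le2\tau(1-2\tau)$.

For $F$ the periodic extension of $\omega^{2n}$ from $[-\pi,\pi]$, we therefore have $4^n\mathcal UF=F\,(1-2\bar a+\bar a^2/\tau)\le F$. Thus $R\le F$, and $H\le a\bar a\,\omega^{2n}/\tau\le H_*$.

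Condition (C2) follows at once for $n=2,3$. For $n=1$, it follows from $\langle H\rangle\le\frac{\pi^2}2\langle s^4(1+y)\rangle=77\pi^2/512<1.5$ and $\langle R\rangle\ge2$.

**Step 6: the second inequality in (C1).** For $n=1$, we have $(1+y)/P_4\le1-33y/35$ on $[0,1]$. Hence $Z(y)+Z(1-y)\le37\pi^2/70<4\kappa$.

For $n=2,3$, symmetry and (A.9) reduce the claim to
$$
Z(y)\le1.4R_*(\omega)+(1.4-\nu)R_*(\pi-\omega)\quad\text{for }y\ge1/2. \tag{A.10}
$$
Both $\log\Omega_n$ and $\log P_N$ are convex in $\log y$. The chord of the first gives $\Omega_n(y)\le\Omega_n(1/2)(2y)^{5/2}$, where $\Omega_2(1/2)=41/16$ and $\Omega_3(1/2)=365/64$. The tangent of the second at $1/2$ has slope $Nt_N$, so $P_5\ge16(2y)^{5/2}$ and $P_9\ge256(2y)^{11/2}$.

For $n=2$, these bounds give $Z\le3.91(1+s)$. The right side of (A.10) is at least $22.4s^2+7.2y^2$. The difference, $29.6s^2-18.31s+3.29$, is positive.

For $n=3$, they give $Z\le0.93y^{-3}$, and the right side of (A.10) is at least $89.6s^3+8y^3$. Finally, $89.6(sy)^3+8y^6\ge0.93$: use $sy\ge0.21$ and $y\ge1/2$ when $y\le0.7$, and the second term alone otherwise. ∎

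### A.6 Proof of Theorem 3.5

Constants in this proof are absolute. By Proposition 3.3 and passage to subsequences, it suffices to consider $N\to\infty$ with $\Lambda\le1$ and $n/\sqrt N\to x\in[0,\infty]\setminus\{x_*\}$. Since $\alpha\ge(3/4)^N/(3\sqrt N)$, eventually $n\le0.21N$.

**Step 1: the side lobes are negligible.** Let $\xi=2^k\theta$, with $k\ge2$ and $\theta\in[\pi/2,\pi]$. Apply Lemma A.1(i) to the first factor of $u_k(\theta)$, and part (ii) to the middle factors. This gives
$$
\Phi(\xi)\le\alpha^{k-2}(\sin\theta)^{2(N-p)}\sup(as^p)\le0.686^N\alpha^{k-2}(\sin\theta)^{2(N-p)}.
$$
Here we used $p\ge2N/3$, $2^{-2/3}<0.686$ and $\max4ys^{5/3}<0.686$. Moreover, for large $N$,
$$
(2\theta/\pi)^{2n}(\sin\theta)^{2(N-p)}\le\exp\Big\{\frac{4n^2}{\pi^2(N-p)}\Big\}\le1.056^N,\qquad 4^n\le1.338^N .
$$
Hence $\xi^{2n}\Phi(\xi)\le\pi^{2n}0.97^N\Lambda^{k-2}$.

Let $\ell=\max(5/4,2\Lambda)\le2$. On the $k$-th octave, the remaining factor in the integral for $\eta_m$ is at most $\Phi(2^{-m}\xi)\le\alpha^{(k-m-2)_+}$. Summing over $k$, the region $|\xi|>2\pi$ contributes at most $C\pi^{2n}0.97^N\ell^m$ to $\eta_m$, for every $m\ge0$.

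On $[0,2\pi]$, Lemma A.1(i) gives $1-\Phi(\xi/2)\le\sum_{i\ge2}\bar a(2^{-i}\xi)\le\sin^{2N}(\xi/4)$. Consequently,
$$
\xi^{2n}a(\xi/2)\{1-\Phi(\xi/2)\}\le\pi^{2n}4^n(16/27)^N\le\pi^{2n}0.8^N .
$$
This bounds the integrand of $\eta_m$ for $m\ge2$. It also lets us replace the integrands of $\eta_0$ and $\eta_0+\eta_1$ by $\xi^{2n}a(\xi/2)^2$ and $\xi^{2n}a(\xi/2)$.

**Step 2: the main lobe.** Let $Y$ and $Y'$ be independent, with density proportional to $\cos^{2N-1}(\pi v/2)$ on $[-1,1]$. By (2.1), $a(\xi/2)=\mathbb P\{\pi(1+Y)>\xi\}$. Measure $\eta_m$, $\sigma_m$ and $e_m$ in units of $\pi^{2n}/(2n+1)$. Step 1 then gives
$$
\eta_0=\mathbb E\{1+\min(Y,Y')\}^{2n+1}+o(1),\qquad \eta_0+\eta_1=\mathbb E(1+Y)^{2n+1}+o(1),
$$
and $\eta_m=o(1)\ell^m$ uniformly in $m\ge2$. In particular, $\eta_0\ge1/4-o(1)$.

The variable $\pi\sqrt{N/2}\,Y$ is asymptotically standard normal, and
$$
\mathbb Ee^{tY}\le C\exp\Big\{\frac{2t^2}{\pi^2(2N-1)}\Big\}.
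$$
This bound gives $\eta_1\le Ce^{n/10}$, and supplies uniform integrability when $x<\infty$. In that case, with $h=2\sqrt2x/\pi$ and $\mathcal N'$ an independent copy of $\mathcal N$,
$$
\frac{\eta_0}{\eta_0+\eta_1}\to\frac{\mathbb Ee^{h\min(\mathcal N,\mathcal N')}}{\mathbb Ee^{h\mathcal N}}=\mathbb P(|\mathcal N|>2x/\pi).
$$
If $x=\infty$, tilt the law of $Y$ by $(1+Y)^{2n+1}$. Under the tilted law, $\sqrt NY\to\infty$ in probability. The ratio is $2\mathbb P(Y'>Y)+o(1)$ under that law, and so tends to zero.

Thus $\lim\eta_1/\eta_0$ is below $\sqrt2$ when $x<x_*$, and above $\sqrt2$ when $x>x_*$. Note also that $x<\infty$ implies $\Lambda\to0$, and hence $\ell=5/4$ eventually.

**Step 3: the case $x<x_*$.** Condition (R) eventually holds. By (A.7),
$$
e_0-\sum_{m\ne0}e_m\ge(q-1)\eta_0-\{2+(q+2)/\sqrt2\}\eta_1-o(q).
$$
This is eventually positive, because $\eta_1/\eta_0\to0$ if $x=0$, and $q\to\infty$ otherwise. Lemma A.3 applies.

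**Step 4: the case $x>x_*$.** Now $q\to\infty$. If $x<\infty$, fix $r$ strictly between $\sqrt2$ and $\lim\eta_1/\eta_0$. If $x=\infty$, take $r=3$. In both cases $r$ exceeds $\ell$ by a fixed amount, so
$$
\sigma_1=q\eta_1-o(1),\qquad \sum_{m\ne1}r^{1-m}\sigma_m\le rq\eta_0+r^2\eta_1+o(q).
$$
This gives the first inequality of Lemma A.4. For the second, take $r'=\sqrt q$. Since $\eta_1=o(\sqrt q)$,
$$
\sum_{m\ne0}q^{-m/2}\sigma_m\le2\sqrt q\,\eta_1+o(q)=o(q),
$$
whereas $\sigma_0\ge\{1/4-o(1)\}q$. ∎

### A.7 Proof of Theorem 4.1

In every lossless case, the conclusions of Lemma A.3 hold and $\Lambda<1$. Write each wavelet coefficient of the filtered series as $m_{l,k}+d_{l,k}$, its trend part plus its noise part. The assumption on $\mu$ gives $|m_{l,k}|\le C2^{l/2}T^{-n}$. We bound four contributions to the error, using (A.6) in each.

*Variance of the terms $d_{l,k}^2$.* The covariance operator of the noise is at most $\Gamma I$. By the argument of Proposition 3.1(b), and the non-negativity of the terms in (A.1), the variance is at most
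$$
2\Gamma^2W^{-1}2^{-j}\Big\|\sum_l|(E_J^{-1})_{jl}|\,g_l\Big\|^2\le C2^{-j}T^{-2/3}.
$$

*Bias of these terms.* The mean of $d_{l,k}^2$ is $\sum_iD_{li}$ times a weighted average of the $w_{i,k'}^2$ over $|k'-k|\le C2^{\max(i,l)}$. By (4.1), its window average differs from $\sum_{i\le J}D_{li}S_i(z)$ by at most $\sum_iD_{li}\Delta_i$. Here $\Delta_i=C2^{-i}T^{-1/3}$ for $i\le J$, and $\Delta_i=\Gamma2^{-i}$ for $i>J$. Since $2^{(2n-1/2)l}D_{li}=E_{li}2^{i/2}$, the bias is at most
$$
C2^{-j/2}\|(2^{i/2}\Delta_i)_i\|_{\ell^2}\le C2^{-j/2}T^{-1/3}.
$$

*The terms $m_{l,k}^2$.* These contribute at most
$$
C2^{-j/2}\sum_{l\le J}2^{l/2}(2^l/T)^{2n}\le C2^{-j/2}T^{-1/3}.
$$

*The cross terms.* Lemma A.1(iii) and $\Lambda<1$ give $\sup G\hat\Psi_l\le C2^l4^{-nl}$. The window average of $m_{l,k}d_{l,k}$ therefore has standard deviation at most $CW^{-1/2}2^{(1-n)l}T^{-n}$. After correction, the total standard deviation is at most
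$$
C2^{-j/2}W^{-1/2}\sum_{l\le J}2^{l/2}(2^l/T)^n\le C2^{-j/2}T^{-1/3}.
$$

This proves the bound for $\hat S_j$. The bound for $\hat c$ follows from Minkowski's inequality, $|\Psi_j|\le1$ and $\sum_{j>J}S_j(z)\le C2^{-J}$.

Finally, under white noise and for large $T$, the sequence $(L_{j,k})_k$ is stationary and $d$-dependent with $d\le4N2^J\le W/2$. By the Fejér–Riesz theorem, it has the autocovariance of a moving average of order $d$, whose coefficients sum to $\pm V_{j,J}^{1/2}$. A sum of $W$ consecutive terms therefore has variance at least $(W-d)V_{j,J}$. Hence $\operatorname{Var}(\hat S_j)\ge V_{j,J}/(2W)$, which gives the lower bound. ∎
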